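# Discrete Memoryless MACs That Need Exponentially Large Feedback Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a common feedback link must be for a two-user discrete memoryless multiple-access channel (MAC) to perform nearly as well as with perfect feedback. For a family of MACs with $k$-bit inputs, whose output is a random list of input pairs unless the inputs agree, we determine the capacity region to within $O(\log k)$ bits at every feedback rate $R_{\rm fb}$. For a subfamily indexed by $m$, the sum-capacity is $m+\min\{m,\log_2(1+R_{\rm fb})\}+O(\log m)$. The converse covers all feedback codes, with any number of rounds.

It follows that the required feedback rate cannot be bounded by any function of the capacity. Moreover, some MACs with $k$-bit inputs need feedback rate $2^{k-o(k)}$ to come within one bit per user of the perfect-feedback region. We also show that rate $O(4^k\log k)$ suffices for this whenever the ratios of nonzero likelihoods are bounded by a constant.

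## I. Introduction

That feedback can enlarge the capacity region of a memoryless MAC was discovered by Gaarder & Wolf [1]. In the scheme of Cover & Leung [2], each transmitter learns the other's message from the fed-back outputs, and the two then jointly remove the receiver's remaining uncertainty. This is optimal for a class of channels [3], but not for the Gaussian MAC [4]. Larger regions were found by Bross & Lapidoth [5] and by Venkataramanan & Pradhan [6].

For a feedback link of limited rate $R_{\rm fb}$, Shaviv & Steinberg [7] let the receiver send a compressed description of its outputs. Belhadj Amor [8] combined such descriptions with the scheme of [6]. These two schemes recover the regions of [2] and [6], respectively, once $R_{\rm fb}$ is large enough. As noted in [8], the rate $\log_2|\mathcal Y|$ always suffices to mimic perfect feedback.

The output alphabet, however, can be enormous compared with the information that the channel carries. It is thus natural to ask whether the receiver ever needs to talk much faster than the transmitters do. One might expect that it does not. All that a transmitter needs in [2] is the other message, and the receiver is free to wait, to decode in part, and to interact.

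Existing converses do not settle this question. Sarwate & Gastpar [10] used the dependence balance of Hekstra & Willems [9] to show that the feedback gain vanishes as $R_{\rm fb}\to0$. But a constraint that compares $R_{\rm fb}$ with the dependence between two $k$-bit inputs is inactive once $R_{\rm fb}\ge k$. Kosut, Langberg & Effros [11] limit how often the output is fed back, rather than the length of its description. Lower bounds for output quantization [12] concern symbol-by-symbol quantizers. The related question of Cover on the critical rate of a relay link [13] concerns a relay that is distinct from the destination.

In this paper, we show that the feedback may have to be exponentially faster than the forward communication. We introduce a family of *list MACs* and determine their capacity regions at all feedback rates, up to a gap logarithmic in the number of input bits. As a consequence, for every finite $R_{\rm fb}$ there is a MAC of sum-capacity about one bit on which perfect feedback nearly doubles the sum-capacity, while feedback of rate $R_{\rm fb}$ adds almost nothing. We complement this with a sufficient feedback rate that depends on the input alphabets and on the range of the likelihood ratios, but not on $|\mathcal Y|$.

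Our converse uses a genie that tests every sufficiently likely guess about the inputs. This idea comes from attacks on key agreement with a random oracle [14], [15]. Our rule for choosing guesses is related to the density-restoring decompositions of [16], [17]. The interactive analysis in [17] uses alphabets that grow with the number of coordinates, whereas here the alphabet is fixed while the blocklength and the number of rounds grow. The main new tool is Lemma 1, whose loss per channel use depends on neither.

## II. Channel Model

We use the model of [8]. A MAC is a law $W(y|x_1,x_2)$ on finite alphabets. The messages $M_1,M_2$ are independent, and $M_j$ is uniform over $\lfloor 2^{nR_j}\rfloor$ values. At time $t\in\{1,\dots,n\}$, the inputs and the common feedback signal are
$$X_{j,t}=\varphi_{j,t}(M_j,F^{t-1}),\qquad F_t=\psi_t(Y^t)\in\mathcal F_t,$$
where $\prod_t|\mathcal F_t|\le 2^{nR_{\rm fb}}$. The receiver estimates $M=(M_1,M_2)$ by a function $\hat M$ of $Y^n$.

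The capacity region $\mathcal C(R_{\rm fb})$ is the closure of the set of rate pairs for which $\Pr[\hat M\ne M]$ can be made to vanish. Its largest sum-rate is $C_\Sigma(R_{\rm fb})$, and $R_{\rm fb}=\infty$ denotes perfect feedback. Logarithms are to base 2. We often use the bound $h(a)\le a\log(e/a)$ on the binary entropy function.

Fix integers $1\le m\le k$ and let $\mathcal X=\{0,1\}^k$. A *$q$-list around* $x\in\mathcal X^2$ is a random subset of $\mathcal X^2$ that contains $x$, and contains every other pair independently with probability $q$.

The **$(k,m)$-list MAC** has inputs $x_1,x_2\in\mathcal X$ and operates as follows.

- If $x_1=x_2$, the output is the symbol $x_1$.
- If $x_1\neq x_2$, the output is a $2^{-m}$-list around $(x_1,x_2)$.

The law of a $q$-list around any $x$ has relative entropy exactly $\log(1/q)$ from the law that includes every pair independently with probability $q$. Hence, for any random pair $X$ and a $q$-list $L$ around it,
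$$I(X;L)\le\log(1/q).\tag{1}$$

## III. Capacity Bounds

Let $s=\log(1+R_{\rm fb})$. Let $\mathcal R$ be the set of nonnegative pairs $(R_1,R_2)$ that satisfy, for some $\alpha\in[0,1]$,
$$\max\{R_1,R_2\}\le\alpha m,\tag{2a}$$
$$R_1+R_2\le\alpha m+(1-\alpha)k,\tag{2b}$$
$$R_1+R_2\le\alpha(m+s).\tag{2c}$$

**Theorem 1 (List MAC).** *Consider the $(k,m)$-list MAC with any $R_{\rm fb}\ge0$. Let $g=\frac12\log(k+1)+3$ and $\gamma=4\log(k+1)+23$.*

1. *If $(R_1,R_2)\in\mathcal R$, then $((R_1-g)^+,(R_2-g)^+)\in\mathcal C(R_{\rm fb})$.*
2. *Every pair in $\mathcal C(R_{\rm fb})$ satisfies (2a), (2b) and (2c) for some $\alpha\in[0,1]$ after their right-hand sides are increased by $1$, $1$ and $\gamma$, respectively.*

*In particular, with $\sigma=\min\{m,\log(1+R_{\rm fb})\}$,*
$$\left|C_\Sigma(R_{\rm fb})-k\,\frac{m+\sigma}{k+\sigma}\right|\le\gamma.\tag{3}$$

Formula (3) follows from the two parts. Indeed, $2g\le\gamma$, and the largest sum-rate in $\mathcal R$ is
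$$\max_\alpha\min\{\alpha(m+\sigma),\ \alpha m+(1-\alpha)k\},$$
which is attained at $\alpha=k/(k+\sigma)$.

**Theorem 2 (A Sufficient Feedback Rate).** *Let $W$ be a MAC with at most $2^k$ input symbols per user, $k\ge1$. Suppose that $W(y|x)\le\Lambda W(y|x')$ for all outputs $y$ and input pairs $x,x'$ with $W(y|x')>0$. Let $0<\epsilon\le1$ and*
$$R_{\rm fb}\ge 4^k\log\left(2+2k^2\epsilon^{-2}\ln\Lambda\right)+2k.$$
*If $(R_1,R_2)\in\mathcal C(\infty)$, then $((R_1-\epsilon)^+,(R_2-\epsilon)^+)\in\mathcal C(R_{\rm fb})$.*

**Remark 1.** The scheme for Part 1 of Theorem 1 sends a single feedback message, which is a compressed description of the outputs as in [7], [8]. On the list MAC, further rounds and other kinds of feedback therefore gain at most $O(\log k)$ bits.

**Remark 2.** Two private feedback links of rate $R_{\rm fb}$ can be simulated by a common link of rate $2R_{\rm fb}$. Theorem 1 thus also holds for private links, with $\gamma$ increased by one.

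Section IV proves the two achievability results, and Section V proves the converse. Section VI derives the consequences announced in the introduction.

## IV. Coding Schemes

### A. Proof of Theorem 1, Part 1

Let $(R_1,R_2)$ satisfy (2) with $\alpha>0$, the case $\alpha=0$ being trivial. Put
$$r_j=\lfloor(R_j/\alpha-g+2)^+\rfloor\le m-1,\qquad \mu=2^{r_1+r_2-m}.$$
Choose disjoint sets $\mathcal A_1,\mathcal A_2\subset\mathcal X$ with $|\mathcal A_j|=2^{r_j}$. Let $X=(X_1,X_2)$ be uniform on $\mathcal A_1\times\mathcal A_2$, and let $\hat Y=Y\cap(\mathcal A_1\times\mathcal A_2)$.

Given $\hat Y$, the pair $X$ is uniform on $\hat Y$. By Jensen's inequality, $H(X|\hat Y)\le\log(1+\mu)$ and $H(X_j|X_{3-j},\hat Y)\le\log(1+2^{r_j-m})\le1$. Thus
$$I(X_j;\hat Y|X_{3-j})\ge r_j-1,\qquad I(X;\hat Y)\ge\min\{r_1+r_2,m\}-1.\tag{4}$$

We achieve the rates $R_j'=\alpha(r_j-1)^+\ge(R_j-g)^+$. If $r_1+r_2\le m$, then by (4) they are achievable without feedback.

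Suppose instead that $r_1+r_2>m$. Both $r_j$ are then positive, so (2c) gives
$$2\le\mu\le\frac{1+R_{\rm fb}}{4(k+1)}.$$
In particular $R_{\rm fb}>1$, and
$$H(\hat Y)\le 2m+2^{r_1+r_2}h(2^{-m})\le(2m+2)\mu\le\tfrac12(1+R_{\rm fb})<R_{\rm fb}.$$

During the first $\alpha n$ channel uses, the transmitters send independent random codewords over $\mathcal A_1$ and $\mathcal A_2$. The receiver then feeds back an almost lossless description of the sequence of pruned lists $\hat Y$. From it, each transmitter decodes the other's message. In the remaining uses, both send the same random bin index of $(M_1,M_2)$, which arrives noiselessly at $k$ bits per use.

The usual joint-typicality analysis shows that the rates lie in $\mathcal C(R_{\rm fb})$ if
$$R_j'\le\alpha I(X_j;\hat Y|X_{3-j}),\qquad R_1'+R_2'\le\alpha I(X;\hat Y)+(1-\alpha)k.$$
The first condition follows from (4). The second follows from (4) and (2b), because $R_1'+R_2'\le R_1+R_2-\alpha$. ∎

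### B. Proof of Theorem 2

Let $C_j\le k$ be the largest capacity from user $j$ to the receiver with the other input held fixed. Even with perfect feedback, $R_j\le C_j$. If some $C_j\le\epsilon$, the claim needs no feedback. So assume $C_1,C_2>\epsilon$.

Put $\eta=\epsilon^2/(2k^2)$ and $w(y)=\max_xW(y|x)$, and discard outputs with $w(y)=0$. Define the *class* of $y$ as the vector with entries
$$\left\lfloor\eta^{-1}\ln\frac{w(y)}{W(y|x)}\right\rfloor,$$
indexed by $x$, where the value $\infty$ is allowed. There are at most $(2+\eta^{-1}\ln\Lambda)^{4^k}$ classes.

Let $W'$ be the channel that applies $W$ and then redraws the output within its class, with probabilities proportional to $w$. For fixed $x$, the ratios $W(y|x)/w(y)$ within a class are either all zero or within a factor $e^\eta$ of each other. Hence $W'\le e^\eta W$ entrywise, and
$$W=e^{-\eta}W'+(1-e^{-\eta})W''$$
for some channel $W''$.

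Using common randomness, we simulate $B$ parallel uses of $W$ with perfect feedback. Mark each use independently with probability $1-e^{-\eta}<\eta$.

- For an unmarked use, the inputs are sent over the channel and the receiver feeds back the class. All three terminals redraw the same output from that class.
- For the marked uses, the transmitters take turns conveying their inputs with codes of rate $\epsilon$. The receiver feeds these inputs back, and all terminals draw the same outputs from $W''$.

Reserve room for $\lfloor\eta B\rfloor$ marked uses. The simulation then takes at most $B(1+\epsilon/k)+2$ channel uses and $BR_{\rm fb}$ feedback bits, and it fails with vanishing probability as $B\to\infty$.

Apply this simulation at each of the $n$ steps of $B$ parallel copies of a perfect-feedback code. The copies form a memoryless MAC from $(M_1,M_2)$ to $\hat M$. By Fano's inequality, an outer code without feedback achieves $nR_j-o(n)$ bits per copy on this MAC. Let $B\to\infty$ and then $n\to\infty$, and fix a good value of the common randomness. The resulting rates are $R_j/(1+\epsilon/k)\ge R_j-\epsilon$. ∎

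## V. Converse

We prove Part 2 of Theorem 1. Take a sequence of codes with vanishing error probability. By Fano's inequality, $H(M|\hat M)$ and $H(\hat M|M)$ are $o(n)$. Define
$$E_t=\mathbb 1\{X_{1,t}\ne X_{2,t}\},\qquad \alpha=\frac1n\sum_t\Pr[E_t=1],$$
and pass to a subsequence along which $\alpha$ converges. Conditioning on $E_t$ and using (1) gives
$$I(X_{j,t};Y_t|X_{3-j,t})\le1+m\Pr[E_t=1],$$
$$I(X_{1,t},X_{2,t};Y_t)\le1+m\Pr[E_t=1]+k\Pr[E_t=0].$$
The cut-set bound now yields (2a) and (2b) with the additional 1.

It remains to treat (2c). Put
$$\theta=m+s+\log k,\qquad q=2^{-m},\qquad p=2^{-\theta},\qquad \delta=\frac pq=\frac1{k(1+R_{\rm fb})}.$$
If $\theta>2k$, then $R_1+R_2\le2\alpha m+2\le\alpha(m+s)+\log k+2$, and we are done. So assume $\theta\le2k$.

The plan is to disclose the run of the code gradually, while a genie tests guesses about the inputs. We show that the genie's answers carry about $\theta$ bits per list, and that the feedback then adds only $O(n)$ bits of information about the messages. The first step is to compare what such answers tell the two transmitters with what they tell an outsider.

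### A. An inequality for guessing

Let $S_1,S_2$ and $Z=(Z_1,\dots,Z_N)$ be finite-valued random variables. For $t\in\{1,\dots,n\}$, let $U_t=(U_{1,t},U_{2,t})\in\mathcal X^2$, where $U_{j,t}$ is a function of $S_j$. Write $U_T=(U_t)_{t\in T}$.

A fixed set $\mathcal Q\subseteq\{1,\dots,N\}$ consists of *query steps*. For $i\in\mathcal Q$, the past $Z^{i-1}$ determines one of two alternatives:

- The step is idle, and $Z_i=0$.
- There are a nonempty set $T_i$ of indices not yet hit and a guess $v_i\in(\mathcal X^2)^{T_i}$, and $Z_i=\mathbb 1\{U_{T_i}=v_i\}$. If $Z_i=1$, the step is a *hit*, and the indices in $T_i$ are said to be hit.

Nothing is assumed about the steps outside $\mathcal Q$. Define
$$H_0=\sum_{i\in\mathcal Q}H(Z_i|Z^{i-1}),\qquad H_j=\sum_{i\in\mathcal Q}H(Z_i|S_j,Z^{i-1}),\quad j=1,2.$$
By the chain rule, any finite-valued $\Gamma$ and $V$ satisfy
$$\sum_{i\in\mathcal Q}H(Z_i|\Gamma,Z^{i-1})\le H(V)+\sum_{i\in\mathcal Q}H(Z_i|\Gamma,V,Z^{i-1}).\tag{5}$$

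If each answer were computed by one party alone, we would have $H_1+H_2\le H_0$. This is the familiar comparison of internal and external information [18]. Our answers depend on both parties, but the comparison nearly survives.

**Lemma 1.** $H_1+H_2\le H_0+n\,(3\log(k+1)+3)$.

*Proof.* We construct observers $d=1,\dots,k$ in turn. They make tests on user 1's variables only. Let $\mathcal B_1$ be the random set of indices that are eventually hit.

Observer $d$ knows the sets $\mathcal B_1,\dots,\mathcal B_d$ from the outset. It acts just before each step $i$, after observers $1,\dots,d-1$ have acted. At that point it also knows $Z^{i-1}$ and the outcomes of all tests made so far by observers $1,\dots,d$.

It looks for a nonempty set $T\subseteq\mathcal B_d$ of indices neither hit nor discovered by itself so far, and a value $u$, such that
$$\Pr[U_{1,T}=u\mid\text{its current knowledge}]\ge2^{-d|T|}.\tag{6}$$
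It tests the first such pair in a fixed order. If $U_{1,T}=u$, it has *discovered* the indices in $T$. It repeats this until no pair satisfies (6). No pair is tested twice, so the number of tests is bounded, and we pad with idle tests to make it fixed.

Let $O_i^d$ be the knowledge of observer $d$ when it has finished acting before step $i$, and put $O_i^0=Z^{i-1}$. Let $\mathcal B_{d+1}$ consist of the indices in $\mathcal B_d$ that observer $d$ never discovers.

For $d=k$, every singleton has a value satisfying (6). So observer $k$ discovers all of $\mathcal B_k$ before step 1. Each $t\in\mathcal B_1$ is therefore discovered, before it is hit, by exactly one observer $\ell_t$. Put $\ell_t=0$ for $t\notin\mathcal B_1$. The vector $\ell$ is equivalent to $(\mathcal B_1,\dots,\mathcal B_k)$, and $H(\ell)\le n\log(k+1)$.

*Upper bound on $H_2$.* A test by observer $d$ with success probability $a\ge2^{-d|T|}$ has entropy at most $a\log(e/a)\le a|T|(d+\log e)$. The conditional entropies of all tests thus sum to at most $\mathbb E\sum_t\ell_t+n\log e$. Expand the joint entropy of $\ell$, the tests and $Z$ in chronological order, given $S_2$. This gives
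$$\sum_iH(Z_i|S_2,Z^{i-1})\le H(\ell)+\mathbb E\sum_t\ell_t+n\log e+\sum_iH(Z_i|S_2,O_i^k).$$

A query is a hit exactly when every index in $T_i$ has been discovered with the guessed value of $U_{1,t}$, and user 2's part of the guess is correct. So the terms of the last sum with $i\in\mathcal Q$ vanish. The other terms are at most their counterparts on the left. Hence
$$H_2\le H(\ell)+\mathbb E\sum_t\ell_t+n\log e.\tag{7}$$

*Lower bound on $H_0-H_1$.* Fix $i\in\mathcal Q$ and condition on a value of $Z^{i-1}$ for which the step is not idle. For a labeling $\lambda:T_i\to\{1,\dots,k\}$, let $\mathcal E_{\lambda,d}$ be the event that observer $d$ has discovered every $t\in\lambda^{-1}(d)$ before step $i$, with the value of $U_{1,t}$ guessed in $v_i$. This event is determined by $O_i^d$. We claim that
$$\Pr[\mathcal E_{\lambda,d}\mid O_i^{d-1}]\le2^{-(d-1)|\lambda^{-1}(d)|}.\tag{8}$$

This is trivial if $d=1$ or $\lambda^{-1}(d)=\emptyset$. Otherwise, the event requires that the indices in $\lambda^{-1}(d)$ lie in $\mathcal B_{d-1}$ and have not been discovered by observer $d-1$. Whether this holds is determined by $O_i^{d-1}$. When it holds, (8) follows from the stopping rule of observer $d-1$, since these indices have not yet been hit.

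Let $\mathcal E_\lambda=\bigcap_d\mathcal E_{\lambda,d}$, and define the following function of $O_i^k$:
$$\xi_i=k^{-|T_i|}\sum_\lambda 2^{\sum_{t\in T_i}(\lambda_t-1)}\,\mathbb 1\{\mathcal E_\lambda\}.$$
Applying (8) successively for $d=k,\dots,1$ shows that $\mathbb E\,\xi_i\le1$. At a hit,
$$\log\xi_i=\sum_{t\in T_i}(\ell_t-1-\log k).$$

We use the variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\log\xi-\log\mathbb E_{P'}\xi$. Under our conditioning it gives
$$I(Z_i;O_i^k)\ge\Pr[Z_i=1]\;\mathrm{KL}\big(P_{O_i^k|Z_i=1}\,\big\|\,P_{O_i^k}\big)\ge\mathbb E\Big[Z_i\sum_{t\in T_i}(\ell_t-1-\log k)\Big].$$
Average over $Z^{i-1}$ and sum over $i\in\mathcal Q$. The sets that are hit partition $\mathcal B_1$, so
$$\mathbb E\sum_t\ell_t-n(1+\log k)\le H_0-\sum_{i\in\mathcal Q}H(Z_i|O_i^k)\le H_0-H_1+H(\ell).\tag{9}$$
The last step uses (5) and the fact that $O_i^k$ is a function of $(S_1,\ell,Z^{i-1})$. Adding (7) and (9) proves the lemma. ∎

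### B. The genie's transcript

We first realize the channel by a masking device like that of Maurer [19]. Let $U_1,\dots,U_n$ be i.i.d. uniform on $\mathcal X^2$ and independent of $M$. Independently for each $t$, let $L_t$ be a $q$-list around $U_t$. Define $D_t$, $K_t=(K_{1,t},K_{2,t})$ and $Y_t$ as follows.

- If $E_t=0$, put $D_t=X_{1,t}$, $K_t=0$ and $Y_t=D_t$.
- If $E_t=1$, put $D_t=0$, $K_{j,t}=X_{j,t}\oplus U_{j,t}$ and $Y_t=\{u\oplus K_t:u\in L_t\}$.

This reproduces the channel law. Put $S_j=(M_j,U_{j,1},\dots,U_{j,n})$ and $S=(S_1,S_2)$.

Let $\Xi_t\subseteq\mathcal X^2$ contain each pair with probability $\delta$, independently of everything else. The *thinned list*
$$G_t=\{U_t\}\cup(L_t\cap\Xi_t)$$
is a $p$-list around $U_t$. Given $(U_t,G_t)$, the list $L_t$ consists of $G_t$ and, independently, each other pair with probability $(q-p)/(1-p)$. Writing $L,G,\Xi$ for the whole sequences, we conclude that $S-G-L$ is a Markov chain.

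The *record* consists of $E_t,D_t,K_{1,t},K_{2,t},F_t$ for $t=1,\dots,n$, followed by $\hat M$ and then $M$. Each item is written as a binary string of fixed length. The bits of the $F_t$ and of $\hat M$ are *receiver bits*, and each is a function of $L$ and the earlier record. The others are *transmitter bits*, and each is a function of $S$ and the earlier record.

The transcript $Z$ discloses the record bit by bit. Each bit is announced $r$ times through independent binary symmetric channels of crossover probability $1/4$, and then once exactly. We choose $r$, depending on the code, so large that
$$\sum_{i\text{ an exact announcement}}H(Z_i|Z^{i-1})\le1.\tag{10}$$

Every announcement, noisy or exact, is followed by a run of $(4^k+1)^n$ query steps. Call an index $t$ *open* if $E_t=1$ has been announced exactly and $t$ has not been hit. After step $i$, let
$$\Omega_i=\max_{T,v}\big\{\theta|T|+\log\Pr[U_T=v\mid Z^i]\big\},\tag{11}$$
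where $T$ ranges over sets of open indices. The empty set gives $\Omega_i\ge0$.

Query step $i$ is idle if $\Omega_{i-1}=0$. Otherwise it tests a maximizer $(T_i,v_i)$ of $\Omega_{i-1}$, with ties broken by a fixed rule. There are $(4^k+1)^n$ pairs $(T,v)$ and none is tested twice, so every run ends with $\Omega=0$.

The complete record determines $U_t$ whenever $E_t=1$. An index still open at the end would thus give $\Omega\ge\theta>0$. So *the indices that are hit are exactly those with $E_t=1$.*

Given the past transcript, each step depends either on $S$ or on $L$, apart from fresh noise. Hence
$$\Pr[Z^i=z\mid S,G,L]=f_z(S)\,f'_z(L)\tag{12}$$
for some functions $f_z,f'_z$. Neither factor depends on $U_t$ or $L_t$ if $z$ announces exactly that $E_t=0$.

Finally, let
$$\Delta=\sum_{i\text{ announces a receiver bit}}I(S;Z_i|Z^{i-1}).$$

### C. Four estimates

**Lemma 2.** $n(R_1+R_2)\le H_1+H_2+2\Delta+2n+o(n)$.

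*Proof.* The variables $S_1$ and $S_2$ are independent. The transcript determines $M_1$ and every $U_{1,t}$ with $E_t=1$. Therefore
$$H(M_1)+k\alpha n\le I(S_1;Z|S_2)=\sum_iI(S_1;Z_i|S_2,Z^{i-1}).$$
Query steps contribute $H_2$, and announcements of receiver bits contribute at most $\Delta$.

The announcements of one transmitter bit $b$ contribute at most $\sum_iI(b;Z_i|S_2,Z^{i-1})$, summed over those announcements. This is at most the entropy of $b$ given $S_2$ and the earlier record. These entropies total at most $n$ for the $E_t$, zero for the $D_t$ and $K_{2,t}$, at most $k\alpha n$ for the $K_{1,t}$, and $o(n)$ for $M$.

Thus $nR_1\le H_2+\Delta+n+o(n)$. Add the symmetric bound for user 2. ∎

The noisy announcements ensure that $\Omega$ seldom rises far above zero. This gives the next estimate.

**Lemma 3.** $H_0\ge\theta\alpha n-2n-1$.

*Proof.* Let $\imath_i=-\log P(Z_i|Z^{i-1})$. By Bayes' rule, every step satisfies
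$$\Omega_i\le\Omega_{i-1}+\imath_i.$$
This also holds when step $i$ opens an index $t$. At that moment $U_t$ is uniform and independent of $(Z^i,U^{t-1})$, so including $t$ in $T$ changes the expression in (11) by $\theta-2k\le0$.

If step $i$ is a hit, then $\imath_i=\theta|T_i|-\Omega_{i-1}$. Moreover $\Omega_i=0$, because for any set $T$ of indices still open,
$$\theta|T|+\log\Pr[U_T=v|Z^i]=\theta|T\cup T_i|+\log\Pr[U_T=v,U_{T_i}=v_i|Z^{i-1}]-\Omega_{i-1}\le0.$$

For a hit $i$, let $i'$ be the latest earlier step that is a hit or an announcement. The steps $i'+1,\dots,i$ are query steps, and the preceding relations give
$$\imath_{i'+1}+\dots+\imath_i\ge\theta|T_i|-\Omega_{i'}.$$
If $i'$ is a hit, then $\Omega_{i'}=0$. If it is an announcement, then $\Omega_{i'-1}=0$, so $\Omega_{i'}\le\imath_{i'}$. For a noisy announcement, $\imath_{i'}\le2$.

Different hits have different $i'$ and disjoint stretches of query steps, and there are at most $n$ hits. Sum over the hits, take expectations, and use (10). ∎

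**Lemma 4.** $H_0+\Delta\le\theta\alpha n+\sum_{i\in\mathcal Q}H(Z_i|G,Z^{i-1})$.

*Proof.* The chain rule gives
$$\sum_i\big[I(S;Z_i|Z^{i-1})-I(S;Z_i|G,Z^{i-1})\big]=I(S;G)-I(S;G|Z).\tag{13}$$
We consider the three kinds of steps on the left.

- For a query step, the summand is $H(Z_i|Z^{i-1})-H(Z_i|G,Z^{i-1})$.
- For the announcement of a transmitter bit, the summand is $I(G;Z_i|Z^{i-1})\ge0$, because $I(G;Z_i|S,Z^{i-1})=0$.
- For the announcement of a receiver bit, the second term is zero. Indeed, (12) and the chain $S-G-L$ make $S$ and $L$ independent given $(G,Z^{i-1})$.

The left side of (13) is therefore at least $H_0+\Delta-\sum_{i\in\mathcal Q}H(Z_i|G,Z^{i-1})$.

On the right, $I(S;G)=nc$, where $c=I(U_t;G_t)\le\theta$ by (1). Given $Z$, the pairs $(U_t,G_t)$ with $E_t=0$ retain their original i.i.d. law, by the remark after (12). Hence $I(S;G|Z)\ge(1-\alpha)nc$, and the right side is at most $\theta\alpha n$. ∎

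The limit on the feedback rate enters only in the last estimate. It says that an observer who holds the thinned lists can nearly predict the genie's answers.

**Lemma 5.** *For large $n$,* $\ \sum_{i\in\mathcal Q}H(Z_i|G,Z^{i-1})\le8n$.

*Proof.* The transcript is a function of $(S,F^n,\hat M)$ and the announcement noise. For large $n$, therefore,
$$I(L;Z|S)\le H(F^n)+H(\hat M|M)\le n(1+R_{\rm fb}).\tag{14}$$

View $L$, $G$ and $\Xi$ as sets of positions $(t,u)$ with $u\in\mathcal X^2$. Call a position *false* if $u\ne U_t$. Given $S$, enumerate the false positions by $\nu$, and let $\chi_\nu$ indicate membership in $L$. Put
$$a_\nu=\Pr[\chi_\nu=1\mid\chi^{\nu-1},S,Z].$$
Given $S$ alone, the $\chi_\nu$ are i.i.d. Bernoulli$(q)$. Hence $\sum_\nu\mathbb E\,\mathrm{KL}(a_\nu\|q)=I(L;Z|S)$, where the divergences are binary.

Since $\Xi$ is independent of $(S,Z,L)$, we may realize the joint law by setting $\chi_\nu=\mathbb 1\{\omega_\nu\le a_\nu\}$. Here the $\omega_\nu$ are i.i.d. uniform on $[0,1]$ and independent of $(S,Z,\Xi)$. Let $V$ be the set of false positions in $G$ with $\omega_\nu>2q$.

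The variational inequality gives $\mathrm{KL}(a\|q)\ge a-\log(1+q)\ge a-2q$. With (14), this yields
$$\mathbb E|V|=\delta\sum_\nu\mathbb E(a_\nu-2q)^+\le\delta n(1+R_{\rm fb})=\frac nk.$$
There are $n4^k$ positions, so subadditivity and concavity give
$$H(V)\le n4^k\,h\!\left(\frac1{k4^k}\right)\le\frac nk\log(ek4^k)\le4n.\tag{15}$$

A false position can belong to $G\setminus V$ only if it lies in $\Xi$ and has $\omega_\nu\le2q$. Given $(S,Z)$, these events are independent across positions, and each has probability $2p$.

Consider a non-idle query step, and let $P_i=\Pr[Z_i=1|Z^{i-1}]$. Identify the guess $v_i$ with its set of $|T_i|$ positions. Since $(T_i,v_i)$ is a maximizer in (11), every $T\subseteq T_i$ satisfies
$$\Pr[U_T=(v_i)_T\mid Z^{i-1}]\;p^{|T_i\setminus T|}\le P_i.$$
Summing over the possible sets $T$ on which the guess is correct, we obtain
$$\Pr[v_i\subseteq G\setminus V\mid Z^{i-1}]\le\sum_{T\subseteq T_i}\Pr[U_T=(v_i)_T\mid Z^{i-1}]\,(2p)^{|T_i\setminus T|}\le3^{|T_i|}P_i.\tag{16}$$

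From $(G,V,Z^{i-1})$, predict a hit with probability
$$\pi_i=4^{-|T_i|}\,\mathbb 1\{v_i\subseteq G\setminus V\}.$$
At idle steps put $\pi_i=0$ and $T_i=\emptyset$. At a hit, all positions of $v_i$ are true, so $\pi_i=4^{-|T_i|}$. Also $\pi_i\le1/4$, so $-\log(1-\pi_i)\le2\pi_i$. Entropy is at most cross-entropy, and (16) gives $\mathbb E\pi_i\le\mathbb EZ_i$. Therefore
$$\sum_{i\in\mathcal Q}H(Z_i|G,V,Z^{i-1})\le\mathbb E\sum_{i\in\mathcal Q}\big(2|T_i|Z_i+2\pi_i\big)\le4n,$$
because each index is hit at most once. Combine this with (5) and (15). ∎

### D. Completion of the proof

Lemmas 4 and 5 give $H_0+\Delta\le\theta\alpha n+8n$. Together with Lemma 3,
$$H_0+2\Delta=2(H_0+\Delta)-H_0\le\theta\alpha n+18n+1.$$
Insert this into Lemmas 1 and 2, divide by $n$, and let $n\to\infty$:
$$R_1+R_2\le\alpha\theta+3\log(k+1)+23\le\alpha(m+s)+\gamma.$$
This completes the proof of Theorem 1. ∎

## VI. Examples

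### A. A logarithmic law

Take $k=m^2$. Then $k(m+\sigma)/(k+\sigma)$ is within 2 of $m+\sigma$, and (3) becomes
$$C_\Sigma(R_{\rm fb})=m+\min\{m,\log(1+R_{\rm fb})\}+O(\log m),\tag{17}$$
uniformly in $R_{\rm fb}$ as $m\to\infty$. Perfect feedback raises the sum-capacity from about $m$ to about $2m$. Obtaining a fixed fraction $\beta\in(0,1)$ of this gain takes feedback rate $2^{\beta m+O(\log m)}$. Any feedback rate polynomial in $m$ gains only $O(\log m)$ bits.

### B. No bound in terms of the capacity

**Corollary 1.** *For every finite $R$ and every $\epsilon>0$, there is a discrete memoryless MAC with*
$$1-\epsilon\le C_\Sigma(0)\le C_\Sigma(R)\le1+\epsilon\qquad\text{and}\qquad C_\Sigma(\infty)\ge2-\epsilon.$$

*Proof.* Take the $(m^2,m)$-list MAC and erase its output independently with probability $1-1/m$. Write $C'_\Sigma$ for the sum-capacity of the new channel and $C_\Sigma$ for that of the list MAC.

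Erasures scale all mutual informations by $1/m$, so $C'_\Sigma(0)=C_\Sigma(0)/m$. With perfect feedback, erased inputs can be repeated, so $C'_\Sigma(\infty)\ge C_\Sigma(\infty)/m$.

Now take reliable codes for the new channel with feedback rate $R$. By Markov's inequality and the law of large numbers, there are erasure patterns with $(1+o(1))n/m$ unerased positions and vanishing conditional error probability. Fix such patterns, and merge each feedback signal sent at an erased time with that of the preceding unerased time. Signals sent before the first unerased time are constants. We obtain reliable codes for the list MAC with feedback rate at most $2mR$. Hence $C'_\Sigma(R)\le C_\Sigma(2mR)/m$.

By (17), the three bounds tend to $1$, $2$ and $1$ as $m\to\infty$. ∎

No two-user MAC can have a larger multiplicative feedback gain than 2, since $C_\Sigma(\infty)\le C_1+C_2\le2C_\Sigma(0)$.

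### C. Dependence on the input alphabets

**Corollary 2.** *For all large $k$, there is a list MAC with $k$-bit inputs on which $C_\Sigma(R_{\rm fb})\ge C_\Sigma(\infty)-2$ requires*
$$R_{\rm fb}\ge2^{\,k-O(\sqrt{k\log k})}.$$

*Proof.* Take $m=k-\lceil\sqrt{k\log k}\,\rceil$. By (3), the hypothesis implies
$$2\gamma+2\ge\frac{k(k-m)(m-\sigma)}{(k+m)(k+\sigma)}\ge\frac{(k-m)(m-\sigma)}{4k}.$$
Thus $m-\sigma=O(\sqrt{k\log k})$, and the claim follows. ∎

List MACs satisfy the hypothesis of Theorem 2 with $\Lambda=1$. Fix any $\Lambda\ge1$, and consider the least feedback rate that brings every MAC with $k$-bit inputs satisfying that hypothesis within one bit per user of its perfect-feedback region. By Corollary 2 and Theorem 2, this rate lies between $2^{k-o(k)}$ and $2^{2k+o(k)}$. We have not determined the exact exponent, nor whether the dependence on $\Lambda$ in Theorem 2 can be removed.
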